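# Perfect Reparameterizations are NP-hard to Find: MAP Inference by MWSS Beyond Signed Topologies

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP inference reduces to finding a maximum weight stable set (MWSS) in a derived graph, the NMRF, and is efficient when that graph is perfect. Weller (2015) identified the signed topologies on which this works for all valid potentials: those with almost balanced blocks. We show that, unless P = NP, no efficient test extends this characterization to individual models. For every $\varepsilon>0$, it is NP-hard to distinguish $n$-variable binary pairwise models with a bipartite pruned NMRF from those for which every perfect NMRF on the same variables, with potentials of any arity, has at least $2^{n^{1-\varepsilon}}$ nodes. Since $2^n$ nodes always suffice, this gap is nearly the largest possible.

We also measure what the signed condition leaves out, now allowing auxiliary variables. Models with almost balanced blocks have a linear reduction to attractive models with cubically many variables. In contrast, we construct open families of degree-three models, with a common perfect NMRF, for which every integral linear reduction to almost balanced blocks needs $2^{\Omega(n)}$ variables.

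## 1 Motivation

A binary graphical model gives each $x\in\{0,1\}^n$ a probability proportional to $\exp f(x)$, where the score $f(x)=\sum_c\psi_c(x_c)$ is a sum of potentials. *Maximum a posteriori* (MAP) inference asks for a configuration of highest score.

Jebara (2009) reduced this task to MWSS on a *nand Markov random field* (NMRF). The graph depends on how the score is divided among the potentials, and the method succeeds if some division makes it perfect. For binary pairwise models, Weller (2015) proved that this can be arranged efficiently for all potentials with given edge signs exactly when each block is almost balanced.

That condition is easy to test, but it uses only signs. A particular model may fail it and still have a perfect NMRF because of the values of its potentials. We ask two questions about improving the characterization to use these values.

- Can the additional models be recognized efficiently?
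- Can they be rewritten compactly, perhaps with extra variables, so as to satisfy the signed condition?

The first answer is no, unless P = NP. The second is no for linear reductions.

## 2 Background: NMRFs and reparameterizations

**Signed topologies.** A binary pairwise score has the form $c+\sum_i\theta_ix_i+\sum_{i<j}W_{ij}x_ix_j$. It is *valid* for a signed graph if $W_{ij}\ge0$ on attractive edges, $W_{ij}\le0$ on repulsive edges, and $W_{ij}=0$ elsewhere. The graph is *balanced* if flipping some variables, $x_i\mapsto1-x_i$, makes every edge attractive. It is *almost balanced* if deleting some vertex leaves it balanced. Its *blocks* are its maximal 2-connected subgraphs, bridges and isolated vertices.

**NMRFs.** A *term* $t$ is a nonempty conjunction of literals $x_i=0$ or $x_i=1$ on distinct variables. Write $t(x)$ for its indicator. Given an identity

$$f(x)=c+\sum_{t\in T}w_t\,t(x),\qquad w_t>0, \tag{1}$$

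form the graph on $T$ in which two terms are adjacent when they give some variable opposite values. We call any such graph *an NMRF of $f$*. Its *order* is the largest number of literals in a term. Pairwise consistent terms can be satisfied together, so $\max f-c$ is the weight of an MWSS.

This definition covers the pruned NMRF of every reparameterization, even after adding phantom potentials of any arity. An *ordinary* reparameterization uses only the variables and edges already in the model.

Fixing a variable deletes some terms and shortens others, without changing the conflicts among the survivors. After merging equal terms and moving an empty term into the constant, the conditioned model has an NMRF that is an induced subgraph of the original.

**Perfect graphs.** Cliques, bipartite graphs and line graphs of bipartite graphs are perfect. Perfection is preserved by taking induced subgraphs, adding pendant vertices, and joining two graphs by all possible edges. A perfect graph has no *odd hole*, that is, no induced odd cycle of length at least five. Using full configurations as terms gives every model a perfect NMRF with at most $2^n$ nodes.

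**Linear reductions.** A *family* on $N$ variables is a map $\rho:\{0,1\}^N\to\mathbb R^p$. It has one model $\langle w,\rho(y)\rangle$ for each $w\in\mathbb R^p_{\ge0}$, and *value function*

$$\Phi(w)=\max_y\langle w,\rho(y)\rangle .$$

It is *integral* if $\rho$ takes values in $\mathbb Z^p$. A *linear reduction* of a family to a signed graph is a second family with the same value function, all of whose models are valid for that graph. The reduction is integral if the second family is. Its variables need not correspond to the original ones, and it need not be efficiently constructible.

## 3 Summary of results

The first result applies to more than perfect graphs. A *parity subdivision* of a graph $H$ is a subdivision in which every cycle keeps the parity of its length. Call a graph class *admissible* if it contains all bipartite graphs and, for some $H$ with all degrees 2 or 3, no member has an induced parity subdivision of $H$.

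Perfect graphs are admissible, with $H=C_5$. So are graphs with no odd hole above a fixed length, and graphs with a bounded number of disjoint odd cycles.

**Theorem 1 (main result).** *Fix $\varepsilon>0$ and an admissible class $\mathcal C$. Given a binary pairwise model on $n$ variables, it is NP-hard to distinguish the following cases.*

- *(A) Some ordinary reparameterization has a bipartite NMRF.*
- *(B) Every NMRF of the model that lies in $\mathcal C$, of any order, has at least $2^{n^{1-\varepsilon}}$ nodes.*

The hard models are simple. For a graph $G$, put

$$f_G(x)=-\sum_{uv\in E(G)}x_ux_v .$$

The *blow-up* $G[m]$ replaces each vertex by a class of $m$ nonadjacent copies, and each edge by all edges between the two classes.

**Corollary 2.**

1. *Deciding whether a binary pairwise model with rational potentials has a perfect NMRF is NP-complete for ordinary reparameterizations, and for order at most $k$ for each fixed $k\ge2$.*
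2. *For perfect graphs, Theorem 1 also holds for zero-field Ising models if (A) is replaced by the existence of a perfect NMRF of order at most three.*
3. *Fix $G$. As $m\to\infty$, the smallest perfect NMRF of $f_{G[m]}$ has $O(m^2)$ nodes if $G$ is 3-colorable, and $2^{\Theta(m)}$ nodes otherwise.*

The next two results address the second question.

**Theorem 3.** *Suppose all models in a family on $N$ variables are valid for one signed graph with almost balanced blocks. Then the family has a linear reduction to an attractive graph on at most $N^3$ variables. The reduction is integral if the family is.*

**Theorem 4.** *For infinitely many $n$, there is an integral family of binary pairwise models on an $n$-vertex graph of maximum degree three such that:*

- *(a) The models with $w>0$ form an open set of potentials on that graph, up to additive constants. They share one perfect NMRF under ordinary reparameterization.*
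- *(b) Every integral linear reduction to a signed graph with almost balanced blocks uses $2^{\Omega(n)}$ variables.*

*A second sequence satisfying (a) needs $2^{\Omega(n^{1/4})}$ variables even for nonintegral linear reductions to such graphs.*

Part (b) is optimal up to the constant in the exponent, as we note after Lemma 8.

### Earlier results

Weller and Jebara (2013) and Weller (2015) characterize topologies. Weller et al. (2016) show that the triplet LP relaxation is tight on these topologies. Jebara (2009) observed that bipartite matching gives a perfect NMRF, and our example in Section 6 is a binary pairwise version of that observation.

In pseudo-Boolean optimization, (1) is called a posiform and its NMRF a conflict graph (Ebenegger et al., 1984). Crama (1989) proved hardness of several recognition problems for polynomials, including supermodularity, which is easy in the pairwise case. We know of no earlier hardness result for the existence of a perfect reparameterization. The form of our gap follows Atserias and Müller (2020) on resolution. Eliminating long terms by a random assignment is standard (Beame and Pitassi, 1996).

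Živný et al. (2009) and Iwamasa (2018) rule out certain graph cut gadgets that encode each variable separately. Our reductions may be global, so they always exist and the issue is their size. The closest size bound we know is by Fiorini and Pashkovich (2015): expressing the perfect matchings of $K_{\nu,\nu}$ by paths in an acyclic network needs size $\Omega(2^\nu/\sqrt\nu)$. We borrow their idea of counting matchings that respect a partition. Our target is cuts, and Theorem 4(b) is exponential in the number of parameters rather than its square root. The ordering argument in Section 6.2 resembles the rotation posets of Irving and Leather (1986).

## 4 Reparameterizations and 3-colorings

Each orientation $\vec G$ of $G$ gives an ordinary reparameterization of $f_G$. For an arc $u\to v$, use

$$-x_ux_v=x_u(1-x_v)+(1-x_u)-1 .$$

The resulting NMRF $\mathcal N(\vec G)$ has a node $t_{uv}=(x_u=1,x_v=0)$ for each arc, and a node $s_u=(x_u=0)$ for each vertex with an outgoing arc.

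**Lemma 5.** *If $G$ is 3-colorable, then $\mathcal N(\vec G)$ is bipartite for some orientation.*

*Proof.* Use colors $1,2,3$ and direct each edge toward the higher color. No term sets a variable of color 3 to one, so those variables cause no conflicts. Put on one side the terms that set a variable of color 1 to one or a variable of color 2 to zero. Put on the other side the terms containing the opposite literals. Each term lies on exactly one side, and each conflict joins the two sides. ∎

### 4.1 Small NMRFs contain an orientation

A general NMRF need not resemble $\mathcal N(\vec G)$. After a blow-up, however, every small NMRF contains such a graph.

**Lemma 6.** *Let $\Gamma$ have $h\ge2$ vertices, let $m\ge5h^2$, and put $k=\lfloor m/(5h^2)\rfloor$. Every NMRF of $f=f_{\Gamma[m]}$ with at most $2^{k-1}/(k+1)$ nodes has an induced subgraph isomorphic to $\mathcal N(\vec\Gamma)$ for some orientation $\vec\Gamma$.*

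*Proof.* Choose a uniformly random configuration $z$. For a term with at least $k$ literals, the probability that $z$ violates at most one is at most $(k+1)2^{-k}$. By Hoeffding's inequality, the probability that some class has fewer than $m/4$ zeros is at most $h\exp(-m/8)<1/2$. We may therefore fix $z$ so that:

- every class has at least $m/4$ zeros;
- every term with at most one violated literal has fewer than $k$ literals.

Write $z^u$ and $z^{uv}$ for $z$ with the indicated variables set to one. For adjacent $u,v$ with $z_u=z_v=0$,

$$f(z^{uv})-f(z^u)-f(z^v)+f(z)=-1 .$$

Some term of (1) contributes negatively to this expression. It must give $u$ and $v$ opposite values, and all its other literals must agree with $z$. Fix one such term. Name the endpoints so that it contains $x_u=1$ and $x_v=0$, orient the edge $u\to v$, and call the term $\hat t_{uv}$.

This term contributes positively to $f(z^u)-f(z)$. But $f$ is nonincreasing, so another term contributes negatively. That term is satisfied by $z$ and contains $x_u=0$. Fix one such term $\hat s_u$ for each $u$ with an outgoing arc. All the fixed terms have fewer than $k$ literals.

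Now choose one zero of $z$ from each class, uniformly and independently. The chosen set $U$ induces an oriented copy of $\Gamma$. Condition on the two endpoints of one of its edges. The term fixed for that edge mentions a further variable of $U$ with probability at most $4k/m$. The same bound holds for $\hat s_u$, where defined, after conditioning on $u$. There are at most $h^2$ edges and vertices, and $4kh^2/m<1$. Hence some choice of $U$ avoids all these events.

For this choice, take the terms $\hat t_{uv}$ for the arcs within $U$, and $\hat s_u$ for their tails. Their restrictions to $U$ are exactly $t_{uv}$ and $s_u$. Outside $U$ they all agree with $z$, so they have no conflicts there. They induce $\mathcal N(\vec\Gamma)$. ∎

### 4.2 Finding a parity subdivision

**Lemma 7.** *Let $H$ have all degrees 2 or 3. Put $q=\max(|V(H)|,|E(H)|)$ and $r=4q+1$. If $G$ is not 3-colorable, then for every orientation $\vec\Gamma$ of $\Gamma=G[r]$, the graph $\mathcal N(\vec\Gamma)$ has an induced parity subdivision of $H$.*

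*Proof.* Call a vertex *heavy* if it has more than $q$ out-neighbors in some one class. Call a class heavy if it has at least $q$ heavy vertices.

A class that is not heavy sends at most $2qr<r^2/2$ arcs to any other class. So of two adjacent classes, at least one is heavy. The classes that are not heavy thus form a stable set of $G$. Since $G$ is not 3-colorable, the heavy classes contain an odd cycle $C$.

Embed a subdivision $H'$ of $H$ as a subgraph of $\Gamma$, using only heavy vertices. Place the vertices of $H$ in one class of $C$. Route each edge once around $C$, through a private vertex in each other class. These paths have odd length $|C|$, so cycle parities are preserved. At most $q$ vertices of any class are used. Hence each $v\in V(H')$ has an out-neighbor $o(v)$ outside $H'$.

Select the following nodes of $\mathcal N(\vec\Gamma)$:

- the arc node $t_e$ for each $e\in E(H')$;
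- $s_v$, if all edges of $H'$ at $v$ leave $v$;
- $t_{v\,o(v)}$, if all edges of $H'$ at $v$ enter $v$.

Variables outside $H'$ occur only with value zero and cause no conflicts. At each $v\in V(H')$, the selected nodes that mention $v$ use both values. Since $v$ has degree at most three, one of the values is used by just one node. The conflicts at $v$ therefore form a star.

To identify the induced graph, subdivide every edge $e$ of $H'$ once, naming the new vertex $t_e$. If an extra node was selected for $v$, it takes the place of $v$. Otherwise, contract $v$ into a center $t_e$ of its star. This produces exactly the induced graph. Each edge of $H$ corresponds to a path of $2|C|$ edges, of which at most $|C|+1$ are contracted. So the result is a subdivision of $H$.

Finally, follow a cycle of $H'$. Consecutive arc nodes are adjacent if they give their shared variable opposite values. Otherwise they are joined through the center of the star, which adds one edge. The second case occurs exactly at the sources and sinks of the oriented cycle. These are equal in number, so parity is preserved. ∎

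### 4.3 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* We reduce from 3-colorability. Let $H$ witness that $\mathcal C$ is admissible, and take the constant $r$ from Lemma 7. Fix an integer $c\ge3$ with $c+1>3/\varepsilon$. Given $G$, put

$$\Gamma=G[r],\qquad h=|V(\Gamma)|,\qquad m=h^c .$$

Output $f_{\Gamma[m]}$, which has $n=h^{c+1}$ variables. By adding isolated vertices to $G$, we may assume $h$ is large.

If $G$ is 3-colorable, so is $\Gamma[m]$, and Lemma 5 gives (A). Otherwise, Lemmas 6 and 7 show that every NMRF in $\mathcal C$ has more than $2^{k-1}/(k+1)$ nodes, where $k=\lfloor h^{c-2}/5\rfloor$. Since $c-2>(c+1)(1-\varepsilon)$, this gives (B). ∎

*Proof of Corollary 2.* For part 1, an NMRF of fixed order has polynomially many nodes, so Theorem 1 gives hardness. For membership in NP, guess the terms and test perfection in polynomial time (Chudnovsky et al., 2005). Then solve for nonnegative weights in (1) by equating polynomial coefficients. Terms of weight zero can be pruned.

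For part 2, take the model $f$ above and add a variable $s$. Let $g(x,0)=f(x)$ and $g(x,1)=f(\mathbf1-x)$. In $\pm1$ coordinates, this multiplies each linear monomial by the spin of $s$, so $g$ is a zero-field pairwise model. In case (A), append $s=0$ to every term and $s=1$ to a flipped copy of every term. This gives an NMRF of order at most three that is the join of two bipartite graphs, and so is perfect. In case (B), conditioning on $s=0$ transfers the lower bound. Starting with a smaller $\varepsilon$ absorbs the extra variable.

For part 3, the upper bounds are Lemma 5 and the clique of full configurations. For the lower bound, fix surplus variables to zero so that $r$ divides $m$. Then apply Lemmas 6 and 7 with $h$ constant. ∎

**Remark.** The difficulty lies in recognition: $f_G$ itself is maximized at zero. Indeed, the MAP value can be computed in polynomial time whenever a perfect NMRF of fixed order $k$ exists, without finding that NMRF.

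To see this, note that a clique consists of disjoint subcubes, so it has at most $2^k$ terms and mentions at most $k2^k$ variables. Consistent marginals on all sets of at most $k2^k$ variables therefore satisfy every clique inequality. These inequalities and nonnegativity describe the stable set polytope of a perfect graph (Chvátal, 1975). By (1), the corresponding Sherali–Adams relaxation is tight.

## 5 Almost balanced blocks reduce to one graph cut

Call a family *attractive* if each coordinate of $\rho$ is a pairwise score with nonnegative quadratic coefficients. One variable can select between two such families.

**Lemma 8.** *Let $\rho^0,\rho^1$ be attractive families on disjoint variables $y^0,y^1$, with the same parameters and value functions $\Phi_0,\Phi_1$. There is an attractive family on $(z,y^0,y^1)$ whose maximum over $y^0,y^1$ is $\Phi_z$ for each $z\in\{0,1\}$. The construction preserves integrality.*

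*Proof.* Let $K$ be an integer exceeding the range of every coordinate of $\rho^0$ and $\rho^1$. Define coordinate $i$ to be

$$\rho_i^0(y^0)+\rho_i^1(y^1)-z\rho_i^0(\mathbf1)-(1-z)\rho_i^1(\mathbf0)-K\Big(z\sum_j(1-y^0_j)+(1-z)\sum_jy^1_j\Big).$$

All new quadratic coefficients are positive. If $z=0$, then $y^1=\mathbf0$ is optimal in every coordinate and leaves $\rho^0(y^0)$. If $z=1$, then $y^0=\mathbf1$ is optimal and leaves $\rho^1(y^1)$. ∎

Applying this lemma along a complete decision tree reduces any family on $n$ variables to an attractive family on $2^n-1$ variables. This is the upper bound that matches Theorem 4(b).

*Proof of Theorem 3.* We use induction on $N$. Value functions add over components, so assume the graph is connected.

If $B$ is a block, each component left after deleting $V(B)$ has exactly one neighbor in $B$. Choose $B$ to minimize the size of the largest such component. We claim that all have size at most $N/2$. Otherwise, let $C$ be the large component and $v$ its neighbor in $B$. Delete instead the block containing the edges from $v$ to $C$. Each remaining component is a proper subset of $C$ or is disjoint from $C$, contradicting the choice of $B$.

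Let $b=|V(B)|$. Let the components be $C_j$, with sizes $N_j$ and neighbors $v_j\in B$. Choose $s$ so that $B-s$ is balanced. Fix $x_s$, and flip variables to make $B-s$ attractive.

For each $j$, take the monomials involving $C_j$. The two values of $x_{v_j}$ give two families on $C_j$, whose blocks are again almost balanced. Replace both by induction and combine them by Lemma 8, using the possibly flipped variable $v_j$ as $z$. If $v_j=s$, only one family is needed.

The sum of these families and the part on $B-s$ is attractive, and has the correct value conditional on $x_s$. Combine the two values of $x_s$ by Lemma 8. The number of variables is at most

$$1+2\Big(b-1+2\sum_jN_j^3\Big)\le2b-1+N^2(N-b)\le N^3 .$$

Every step preserves integrality. ∎

## 6 Example: frustrated triangles on an expander

### 6.1 Constructing the NMRF

Let $B$ be a bipartite graph of maximum degree at most three. Give each vertex $v$ three variables $v_0,v_1,v_2$, with indices modulo 3, and assign distinct indices to its incident edges. Use the following terms, each with its own nonnegative parameter as weight:

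- $(v_i=0,\ v_{i+1}=1)$ for every $v$ and $i$;
- $(u_i=1,\ v_j=1)$ for every edge $uv$ with index $i$ at $u$ and $j$ at $v$;
- $(v_i=1)$ for every $v$ and $i$.

The model has maximum degree three. There is one term per model edge and one per variable, so the terms form a basis of the pairwise scores on this graph, modulo constants. Their positive combinations form an open set.

The first two kinds of terms induce the line graph of a bipartite graph: subdivide each edge of $B$ twice, and add a pendant edge for each unused index. Terms of the third kind are pendant nodes. The NMRF is therefore perfect, proving property (a).

Now let $G$ be a simple $d$-regular bipartite graph, $d\ge3$, with $\nu$ vertices on each side. Define

$$\mathrm{PM}_G(w)=\max\{w(\sigma):\sigma\text{ is a perfect matching of }G\},\qquad w\ge0 .$$

Splitting a vertex into two, dividing its edges between them, and joining both to a new vertex preserves bipartiteness. It also gives a bijection on perfect matchings. Repeating this yields a graph $B$ of maximum degree three with $2\nu(2d-5)$ vertices. Our model then has $n=6\nu(2d-5)$ variables.

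Let $B'$ be $B$ with each edge subdivided twice. Its perfect matchings again correspond to those of $G$, and each $e\in E(G)$ has a representative edge used exactly when $e$ is. Put $W=\sum_ew_e$. Give each edge of $B'$ weight $W$, and add $w_e$ to the representative of $e$. Give all other terms weight zero. A matching that is not perfect has weight at most $|V(B')|W/2$, so the MAP value is

$$|V(B')|\,W/2+\mathrm{PM}_G(w).$$

This substitution has nonnegative integer coefficients, and the first summand can be removed by subtracting an integer from each coordinate. Hence any attractive reduction of our family gives an attractive family, on the same variables, with value function $\mathrm{PM}_G$. Integrality is preserved.

### 6.2 A lattice of matchings

Let $\rho$ be such a family on $N$ variables. Identify configurations with subsets of $[N]$, and matchings with their incidence vectors. Each coordinate $\rho_e$ is supermodular. Put

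$$\mathcal L=\Big\{S:\sum_e\rho_e(S)=\nu\Big\}.$$

These are the maximizers for $w=\mathbf1$. Summing the supermodular inequalities shows that $\mathcal L$ is closed under union and intersection, and that every inequality is tight:

$$\rho(S)+\rho(S')=\rho(S\cap S')+\rho(S\cup S')\qquad(S,S'\in\mathcal L). \tag{2}$$

For $S\in\mathcal L$, the vector $\rho(S)$ is a fractional perfect matching. Indeed, taking $w$ to indicate the edges at one vertex bounds their sum by one, and the total $\nu$ forces equality. Omitting one edge $e$ from that choice of $w$ then gives $\rho_e(S)\ge0$.

Conversely, every perfect matching $\sigma$ equals $\rho(S)$ for some $S\in\mathcal L$. A maximizer for $w=\mathbf1+\sigma$ has value $2\nu$, so it attains $\nu$ for both summands.

**Assume until Section 6.4 that $\rho$ is integral.** Then every $\rho(S)$ with $S\in\mathcal L$ is a perfect matching. Fix a maximal chain $S_0\subset\dots\subset S_\ell$ in $\mathcal L$, so $\ell\le N$. Put $M_t=\rho(S_t)$, and write $M_t(v)$ for the partner of $v$.

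**Lemma 9.** *For every perfect matching $\sigma$, there are nonempty integer intervals $I_v=[\alpha_v,\beta_v]\subseteq[0,\ell]$ such that:*

1. *if $t\in I_v$, then $M_t(v)=\sigma(v)$;*
2. *if $uv\in M_t$, then $\beta_u<t\iff\beta_v<t$, and $\alpha_u>t\iff\alpha_v>t$;*
3. *if $uv\in\sigma$, then $I_u=I_v$.*

*Proof.* For $S\in\mathcal L$, maximality of the chain forces $(S\cap S_i)\cup S_{i-1}$ to equal $S_{i-1}$ or $S_i$. Let $J(S)$ be the set of steps $i$ for which it equals $S_i$. Applying (2) to $S\cap S_i$ and $S_{i-1}$, and summing over $i$, gives

$$\rho(S)=M_0+\sum_{i\in J(S)}(M_i-M_{i-1}). \tag{3}$$

Choose $S$ with $\rho(S)=\sigma$, and put $J=J(S)$. Say that step $i$ *moves* $v$ if $M_i(v)\ne M_{i-1}(v)$. We claim that, among the steps moving $v$, those in $J$ come first.

Suppose instead that $i<j$ both move $v$, with $i\notin J$ and $j\in J$. The four sets

$$(S\cap S_{j'})\cup S_{i'},\qquad i'\in\{i-1,i\},\quad j'\in\{j-1,j\},$$

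have step sets $J_0$, $J_0\cup\{i\}$, $J_0\cup\{j\}$ and $J_0\cup\{i,j\}$, where $i,j\notin J_0$. By (3), each of the two steps removes the edge covering $v$ in the matching for $J_0$. Applying both gives that edge value $-1$, a contradiction.

Let $\alpha_v$ be the last step in $J$ that moves $v$, or $0$ if there is none. Let $\beta_v+1$ be the first step outside $J$ that moves $v$, or $\ell+1$ if there is none. The claim and (3) give $\alpha_v\le\beta_v$ and property 1.

Also, $\beta_v<t$ exactly when the last step up to $t$ that moves $v$ exists and lies outside $J$. If $uv\in M_t$, this step is the same for $u$ and $v$: it is the latest insertion of $uv$. Similarly, $\alpha_v>t$ exactly when the next step moving $v$ exists and lies in $J$, and that step is the next removal of $uv$. This proves property 2.

If $uv\in\sigma$ and $t\in I_u$, properties 1 and 2 give $t\in I_v$. Symmetry gives property 3. ∎

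### 6.3 Counting the matchings

Let $\lambda$ be the second singular value of the biadjacency matrix of $G$. With $\mathrm e$ the base of the natural logarithm, put $\eta=(\lambda+\mathrm e\sqrt d)/d$ and $Z=(d/\mathrm e)^\nu$. We use three standard facts.

- $G$ has at least $d^\nu\nu!/\nu^\nu\ge Z$ perfect matchings (Egorychev, 1981; Falikman, 1981).
- A bipartite graph with positive left degrees $d_u$ has at most $\prod_u(d_u!)^{1/d_u}$ perfect matchings (Bregman, 1973).
- By the expander mixing lemma, two sets of size $s$ on opposite sides of $G$ span at most $ds^2/\nu+\lambda s$ edges.

We also have $(j!)^{1/j}\le j/\mathrm e+\sqrt j$. This follows from $j!\le\mathrm e\sqrt j\,(j/\mathrm e)^j$ and the bound $\mathrm e^y\le1+\mathrm ey$ at $y=(1+\ln\sqrt j)/j\le1/\sqrt j$. By the arithmetic–geometric mean inequality, two opposite sets of size $s$ therefore have at most

$$(d/\mathrm e)^s(s/\nu+\eta)^s\le(d/\mathrm e)^s(s/\nu)^s\,\mathrm e^{\eta\nu} \tag{4}$$

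perfect matchings between them.

**Lemma 10.** *If $\eta\le1/1200$, then $N+1\ge\mathrm e^{\nu/800}/(2\nu)$.*

*Proof.* Call a perfect matching *near* if it shares at least $\nu/12$ edges with some $M_t$. The hypothesis gives $d>10^7$. Choosing $t$, the shared edges and a completion bounds the number of near matchings by

$$(N+1)\,2^\nu(d/\mathrm e+\sqrt d)^{11\nu/12}\le(N+1)\,Z\,\mathrm e^{-\nu/2}. \tag{5}$$

Let $\sigma$ be any other perfect matching, and take its intervals from Lemma 9. Let $A$ be the left side of $G$. By property 1, each $t$ lies in fewer than $\nu/12$ intervals $I_u$ with $u\in A$.

Choose the least integer $a$ and the greatest integer $b$ for which

$$P=\{u\in A:\beta_u<a\},\qquad Q=\{u\in A:\alpha_u>b\}$$

each have size at least $\nu/4$. Both sizes are then less than $\nu/4+\nu/12=\nu/3$. In particular, $a,b\in[0,\ell]$, and $R=A\setminus(P\cup Q)$ has size greater than $\nu/3$.

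If $a>b$, the interval of every vertex in $R$ would contain $a$, which is impossible. So $a\le b$. The sets $P,Q,R$ partition $A$, and the interval of each vertex in $R$ meets $[a,b]$.

*Constraints on the partition.* Define a digraph $D_{a,b}$ on $A$, with an arc $u\to u'$ whenever $u\ne u'$ and $M_t(u)=M_a(u')$ for some $t\in[a,b]$. This digraph depends only on $a$, $b$ and the fixed chain.

No arc goes from $Q$ to $P$. For if $u'\in P$ and $v=M_a(u')$, property 2 gives $\beta_v<a\le t$. Applied to $uv\in M_t$, it then gives $\beta_u<t\le b$, so $u\notin Q$.

More than $\nu/4$ vertices $u\in R$ have $\sigma(u)\ne M_a(u)$. Each gives an arc $u\to M_a(\sigma(u))$. These arcs form disjoint directed paths and cycles, so at least a third of them are pairwise vertex-disjoint. Thus $D_{a,b}$ has at least $\nu/12$ vertex-disjoint arcs. Fix one such set $K_{a,b}$ for each pair $(a,b)$ that occurs.

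*The count.* Properties 2 and 3 give $\sigma(P)=M_a(P)$ and $\sigma(Q)=M_b(Q)$. Hence $(a,b,P,Q)$ determines the sets matched to $P$, $Q$ and $R$. By (4), at most

$$Z\,\mathrm e^{3\eta\nu}\prod_{X\in\{P,Q,R\}}(|X|/\nu)^{|X|} \tag{6}$$

matchings have these data.

Fix $a,b,|P|,|Q|$. The product in (6) is the probability of obtaining this partition when vertices choose their parts independently, with probabilities $|P|/\nu$, $|Q|/\nu$ and $|R|/\nu$. Its sum over the partitions that occur is at most the probability that no arc of $K_{a,b}$ goes from $Q$ to $P$. The arcs are vertex-disjoint, so this is at most

$$(15/16)^{\nu/12}\le\mathrm e^{-\nu/192}.$$

There are at most $(N+1)^2\nu^2$ choices of $a,b,|P|,|Q|$, and $3\eta-1/192\le-1/400$. Adding (5) and dividing by $Z$ gives

$$1\le(N+1)\,\mathrm e^{-\nu/2}+(N+1)^2\nu^2\,\mathrm e^{-\nu/400},$$

which implies the lemma. ∎

### 6.4 Proof of Theorem 4

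Take $d=10^8$. There are infinitely many simple $d$-regular bipartite graphs with $\lambda\le2\sqrt{d-1}$ (Marcus et al., 2015). They satisfy $\eta\le1/1200$, and Section 6.1 gives families satisfying (a) with $n=\Theta(\nu)$. By Lemma 10, an integral attractive reduction needs $2^{\Omega(n)}$ variables. By Theorem 3, an integral reduction to almost balanced blocks needs at least the cube root of this number. This proves (b).

For the second sequence, take $G=K_{\nu,\nu}$, so $n=\Theta(\nu^2)$, and allow $\rho$ to be real. By (2) and nonnegativity, each set $\mathcal L_e=\{S\in\mathcal L:\rho_e(S)=0\}$ is closed under union and intersection. The support of a fractional perfect matching in a bipartite graph contains a perfect matching. Hence an edge set $E'$ contains a perfect matching exactly when

$$\mathcal L\cap\bigcap_{e\notin E'}\mathcal L_e\ne\varnothing .$$

A nonempty set system closed under union and intersection is described by inequalities $y_i\le y_j$, where either side may also be the constant 0 or 1 (Birkhoff, 1937). A system of such inequalities is infeasible exactly when it contains a chain from 1 to 0.

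Repeated Boolean matrix squaring tests for this chain by a fan-in-two monotone circuit of depth $O(\log^2N+\log\nu)$, whose inputs indicate the missing edges. Exchanging AND and OR gives a monotone circuit for bipartite perfect matching. Such circuits need depth $\Omega(\nu)$ (Raz and Wigderson, 1992). Thus $N\ge2^{\Omega(\sqrt\nu)}=2^{\Omega(n^{1/4})}$, and Theorem 3 again extends the bound to almost balanced blocks. ∎

## 7 Conclusion

Weller's signed condition is efficiently testable, and under linear reductions it has the same power as one graph cut, up to a polynomial. Using the values of the potentials gives exponentially more under those reductions. However, deciding whether a given model has a perfect reparameterization is NP-complete. Hardness persists if we allow terms of any arity, $2^{n^{1-\varepsilon}}$ nodes, and any admissible graph class.

Two questions remain open here. Does recognition stay hard when the NMRF may use auxiliary variables? Does the $2^{\Omega(n)}$ bound of Theorem 4 hold without integrality?
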